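\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Minimal driver sets and eigenvalue multiplicities\\
of sparse graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a simple, unweighted graph with $n$ vertices and adjacency matrix
$A$. Write $D(G)$ for the least number of vertices at which inputs have to be
applied to make $\mathbf{\dot{x}}=A\mathbf{x}$ controllable, and $M(G)$ for
the largest multiplicity of an eigenvalue of $A$. Then $D(G)\geq M(G)$, with
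equality for paths and cycles.

In this paper we find the converse of this inequality for sparse graphs. If
the average degree is bounded and $M(G)\leq n/\rho $, then
$D(G)=O(n/\sqrt{\log \rho })$. Hence a vanishing fraction of the vertices can
control such graphs if and only if $M(G)=o(n)$. The exponent $1/2$ is optimal
already for connected graphs of maximum degree three: for every large $\rho $
we construct one with $M(G)\leq n/\rho $ and
$D(G)\geq n/(\log \rho )^{1/2+o(1)}$. The construction turns a fast matrix
multiplication algorithm into a graph.

We also show that, for fixed $\Delta \geq 3$ and $\eta \rightarrow 0$, exactly
$\exp (\eta ^{-2+o(1)})$ numbers occur as an eigenvalue of multiplicity at
least $\eta n$ in a graph of maximum degree at most $\Delta $.
\end{abstract}

\section{Introduction}

Let $A$ be the adjacency matrix of a simple, undirected graph $G$ with $n$
vertices. A set $S$ of vertices is a driver set if the system
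$\mathbf{\dot{x}}=A\mathbf{x}+\sum_{i\in S}u_{i}\mathbf{e}_{i}$ is
controllable. Following Maks \cite{Maks} we denote the least size of a driver
set by $D(G)$ and the largest eigenvalue multiplicity of $A$ by $M(G)$. The
Popov-Belevitch-Hautus test gives
\begin{equation}
D(G)\geq M(G).  \label{basic}
\end{equation}

Maks classified the minimal driver sets of the path and cycle graphs and of the
three-dimensional cube by means of the Pl\"{u}cker coordinates of their
eigenspaces, and suggested the study of other types of graphs. In all his
examples (\ref{basic}) is an equality. For Laplacian dynamics on paths and
cycles see \cite{PN}. There are several reasons to ask what remains of this
equality in general:

\begin{itemize}
\item $M(G)$ is the least number of input signals if a signal may be fed into
any number of vertices. It is the measure of controllability used in the
theory of exact controllability of networks \cite{Yuan}. It does not tell us
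how many vertices have to be accessed.

\item $M(G)$ is easy to compute. For general system matrices the least size of
a driver set is NP-hard to approximate, even within a small multiple of
$\log n$ \cite{Olshevsky}.

\item Without further assumptions small multiplicities do not guarantee small
driver sets. Graphs with a simple Laplacian spectrum can require
$\lfloor (n-1)/2\rfloor $ driver vertices for the Laplacian dynamics; see
\cite{Aguilar} and \cite[section 3.5.4]{survey}.
\end{itemize}

In this paper we answer the question for sparse graphs, in terms of the
fractions $D(G)/n$ and $M(G)/n$. If $G$ has average degree at most $\Delta $
and $M(G)\leq n/\rho $ with $\rho >1$, then
\begin{equation}
D(G)\leq 8n\sqrt{\frac{\log (\Delta +3)}{\log \rho }}  \label{intro upper}
\end{equation}
(Theorem \ref{upper}, which also covers directed graphs and Laplacian
matrices). Our main result, Theorem \ref{lower}, shows that the square root
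cannot be improved. Together they give, for every fixed $\Delta \geq 3$ and
$\rho \rightarrow \infty $,
\begin{equation}
\sup \left\{ \frac{D(G)}{n}\ :\
\begin{array}{l}
G\text{ has maximum degree}\leq \Delta , \\
M(G)\leq n/\rho
\end{array}
\right\} =(\log \rho )^{-1/2+o(1)}.  \label{law}
\end{equation}
In particular there are connected graphs of maximum degree three which can be
controlled by $n^{1/2+o(1)}$ signals, but only if these signals reach at least
$n/(\log n)^{1/2+o(1)}$ vertices. The two bounds in (\ref{law}) differ by a
factor $\exp (O(\sqrt{\log \log \rho }))$, which we have not been able to
remove. We do not claim that (\ref{intro upper}) is sharp when $M(G)$ is
bounded.

The proof of (\ref{intro upper}) is short. Conjugate eigenvalues can share
their driver vertices, and there are only $\exp (O(d^{2}))$ algebraic integers
of degree $d$ with bounded conjugates. One would expect this argument to be
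wasteful, because there are only $\exp (O(d\log d))$ graphs of bounded degree
with $d$ vertices. For forests it is indeed wasteful (Example \ref{forests}).
To reach the exponent $1/2$ we need sparse graphs that have the spectral
variety of \textit{dense} $(d\times d)$-matrices, but spend only $d^{1+o(1)}$
vertices per eigenvector. This is possible because a dense matrix can be
applied to a large number of vectors at a cost of $d^{1+o(1)}$ operations per
vector. The remaining difficulties are to carry out this computation in an
undirected graph and to prevent it from creating other eigenvalues of large
multiplicity.

The paper is organized as follows. Section 2 fixes the notations. In section 3
we prove the upper bound and give three examples. Section 4 provides many dense
symmetric matrices with disjoint spectra, and section 5 factors a direct sum of
copies of such a matrix into sparse matrices. In section 6 we build the graphs.

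\section{Preliminaries and notations}

Logarithms are natural unless a base is shown. In sections 4, 5 and 6 the
letter $d$ denotes a sufficiently large integer and
\begin{equation*}
\psi =\psi (d)=\exp (\sqrt{\log d}).
\end{equation*}
The constants implied by $\psi ^{O(1)}$ are absolute. Note that
$\psi ^{O(1)}=d^{o(1)}$.

\subsection{Driver sets}

We define driver sets and the number $D(A)$ for any real $(n\times n)$-matrix
$A$ in the same way as for an adjacency matrix. The largest geometric
multiplicity of an eigenvalue of $A$ is denoted by $M(A)$. We use the PBH test
in the following form: $S$ is a driver set if and only if no (complex)
eigenvector of $A^{T}$ vanishes on $S$.

Consequently, if an eigenspace of $A^{T}$ has an $m$-dimensional subspace whose
vectors are all supported on a set $W$, then every driver set contains at least
$m$ elements of $W$.

\subsection{Graphs}

Graphs are finite, simple and undirected unless stated otherwise. The
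eigenvalues and eigenvectors of $G$ are those of its adjacency matrix $A(G)$. A
graph is subcubic if all degrees are at most three. The path graph with $n$
vertices is denoted by $P_{n}$. The eigenvalues of a path with non-zero edge
weights are simple, and its eigenvectors are non-zero at both end vertices.

For a set $Z$ of vertices of $G$ we write
\begin{equation*}
E_{\lambda }(G,Z)=\{\mathbf{x}\ |\ A(G)\mathbf{x}=\lambda \mathbf{x}\text{ and
}\mathbf{x}\text{ vanishes on }Z\}.
\end{equation*}

\subsection{Pl\"{u}cker coordinates}

Let the columns of an $(n\times m)$-matrix form a basis of a subspace $W$. For
a set $S$ of $m$ rows the corresponding minor is the Pl\"{u}cker coordinate of
$W$ indexed by $S$. It is non-zero if and only if no non-zero vector of $W$
vanishes on $S$. At least one Pl\"{u}cker coordinate of $W$ is non-zero.

\section{Minimal driver sets on sparse graphs}

The two ingredients of the next theorem are familiar in other contexts.
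Irreducibility of the characteristic polynomial is used as a criterion for
controllability in \cite{Godsil}, and counting arguments for algebraic integers
with small conjugates go back to Kronecker.

\begin{theorem}
\label{upper}Let $A=[a_{ij}]$ be an integer $(n\times n)$-matrix with
$\sum_{i,j}|a_{ij}|\leq \Delta n$. If $M(A)\leq n/\rho $ with $\rho >1$, then
\begin{equation*}
D(A)\leq 8n\sqrt{\frac{\log (\Delta +3)}{\log \rho }}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\prod_{p}p^{m_{p}}$ be the factorization of the characteristic polynomial
into monic irreducible polynomials $p\in \mathbb{Z}[x]$. Let $\lambda $ be a
root of $p$. The eigenspace of $A^{T}$ for $\lambda $ has a basis with entries
in $\mathbb{Q}(\lambda )$. Choose a set $S_{p}$ that indexes a non-zero
Pl\"{u}cker coordinate. If $\lambda ^{\prime }$ is another root of $p$, the
isomorphism $\mathbb{Q}(\lambda )\rightarrow \mathbb{Q}(\lambda ^{\prime })$
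maps this basis to a basis of the eigenspace for $\lambda ^{\prime }$, and the
minor indexed by $S_{p}$ stays non-zero. Hence the union of the sets $S_{p}$ is
a driver set and
\begin{equation}
D(A)\leq \sum_{p}\min \{m_{p},M(A)\}.  \label{factors}
\end{equation}

Put $L=\log (\Delta +3)>1$ and define the weight of $p$ by
\begin{equation*}
\omega (p)=\deg p+\frac{1}{L}\sum_{p(\lambda )=0}\log (1+|\lambda |).
\end{equation*}
The sum of the absolute values of the eigenvalues of $A$ is at most the sum of
its singular values, which is at most $\sum |a_{ij}|$. By concavity of the
logarithm we obtain
\begin{equation}
\sum_{p}m_{p}\,\omega (p)\leq n+\frac{n\log (1+\Delta )}{L}\leq 2n.
\label{weights}
\end{equation}
Let $k\geq 1$ be real. If $\omega (p)\leq k$, then $p$ has degree at most $k$
and its coefficients are at most $\prod (1+|\lambda |)\leq e^{kL}$ in absolute
value. The number of such integer polynomials is at most
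\begin{equation}
(3e^{kL})^{k+1}\leq e^{6k^{2}L}.  \label{count}
\end{equation}
By (\ref{weights}) the factors with $\omega (p)>k$ contribute at most $2n/k$ to
(\ref{factors}), hence
\begin{equation*}
D(A)\leq \frac{2n}{k}+e^{6k^{2}L}\frac{n}{\rho }.
\end{equation*}
If $\log \rho <12L$ the asserted bound exceeds $n$. Otherwise take
$k=\sqrt{\log \rho /(12L)}$. The second term is then
$n/\sqrt{\rho }\leq n\sqrt{L/\log \rho }$, and $2\sqrt{12}+1<8$.
\end{proof}

The theorem applies to the adjacency matrix of a graph or directed graph with
average (out-)degree at most $\Delta $ and, with $2\Delta $ in place of
$\Delta $, to its Laplacian matrix.

\begin{corollary}
\label{equivalence}For a sequence of graphs with bounded average degree,
$D(G)/n\rightarrow 0$ if and only if $M(G)/n\rightarrow 0$.
\end{corollary}

\begin{example}
Consider regular graphs of a fixed degree $\Delta \geq 3$ that have $o(n)$
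cycles of each fixed length. Their eigenvalue distributions converge to a
distribution without atoms \cite{McKay}, hence $M(G)=o(n)$. It follows that
$D(G)=o(n)$.
\end{example}

\begin{example}
The bound on the degree in Corollary \ref{equivalence} is needed. Let
$R\geq 2$ and $q=R^{2}$. The Cartesian product of $r$ complete graphs $K_{q}$
has $q^{r}$ vertices, all its eigenvalues are integers congruent to $-r$ modulo
$q$, and $-r$ has multiplicity $(q-1)^{r}$. Let $G$ consist of $q^{R-r}$
disjoint copies of this graph for each $r\in \{1,\ldots ,R\}$. Then all degrees
are less than $R^{3}$ and
\begin{equation*}
M(G)\leq \frac{n}{R},\qquad D(G)\geq \left( 1-\frac{1}{q}\right) ^{R}n\geq
\left( 1-\frac{1}{R}\right) n.
\end{equation*}
\end{example}

\begin{example}
\label{forests}Let $G$ be a forest and $k$ a positive integer. Root each tree
and repeatedly cut off a minimal subtree with at least $k$ vertices. The roots
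of these subtrees form a set $Z$ with $|Z|\leq n/k$, and the components of
$G-Z$ have fewer than $k$ vertices. If $E_{\lambda }(G,Z)\neq \{\mathbf{0}\}$
then $\lambda $ is an eigenvalue of one of these components. Up to isomorphism
there are at most $4^{k}$ trees with fewer than $k$ vertices, so there are at
most $8^{k}$ such $\lambda $. Hence $D(G)\leq n/k+8^{k}M(G)$. If
$M(G)\leq n/\rho $ with $\rho \geq 64$, the choice
$k=\lfloor \log _{64}\rho \rfloor $ gives $D(G)=O(n/\log \rho )$.
\end{example}

In the rest of the paper we show that no improvement of this kind is possible
for subcubic graphs.

\section{Symmetric matrices with disjoint spectra}

Let $\mathcal{X}_{d}$ be the set of symmetric $(d\times d)$-matrices with
entries in $\{0,1,\ldots ,11\}$. We need many matrices in $\mathcal{X}_{d}$ no
two of which have a common eigenvalue. We shall show that a few characteristic
polynomials determine a typical matrix up to a signed permutation. Recovering a
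matrix from the lattice spanned by its walk vectors is the method of Wang and
Xu \cite{WangXu} for the generalized spectrum of a graph. A recent preprint of
Xiang \cite{Xiang} shows that almost all graphs are determined by their
generalized spectrum. That result concerns distinct rather than disjoint
spectra, and we do not use it.

The field $\mathbb{F}_{2^{d}}$ has a basis over $\mathbb{F}_{2}$ that is
orthonormal for the trace form \cite{SL}. In this basis multiplication by a
generator of the field is a symmetric matrix. So there is a symmetric
$(0,1)$-matrix $X_{0}$ whose characteristic polynomial is irreducible modulo
$2$. Every integer matrix congruent to $X_{0}$ modulo $2$ has a characteristic
polynomial that is irreducible over $\mathbb{Q}$.

For a prime ideal $\mathfrak{p}$ of $\mathbb{Z}[x]$ and a square integer matrix
$X$, let $\nu (X,\mathfrak{p})$ be the nullity of $xI-X$ over the field of
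fractions of $\mathbb{Z}[x]/\mathfrak{p}$. Thus $\nu $ records the geometric
multiplicities of $X$ in all characteristics. In this section
$s=\lceil 6\log _{2}d\rceil $.

\begin{lemma}
\label{nullities}For at least half of all symmetric $(0,1)$-matrices $R$ of
order $d$, the matrix $X=X_{0}+2R$ satisfies $\nu (X,\mathfrak{p})\leq s+1$ for
every prime ideal $\mathfrak{p}$.
\end{lemma}

\begin{proof}
If $2\in \mathfrak{p}$ then $\nu (X,\mathfrak{p})\leq 1$, because an
irreducible polynomial over $\mathbb{F}_{2}$ has no repeated roots. From now on
we only consider ideals with $2\notin \mathfrak{p}$.

Choose $R$ uniformly at random and let $X^{(j)}$ be the leading
$(j\times j)$-block of $X$. Put $\nu _{j}(\mathfrak{p})=\nu
(X^{(j)},\mathfrak{p})$. Then $\nu _{j+1}(\mathfrak{p})\leq \nu
_{j}(\mathfrak{p})+1$. In case of equality the first $j$ entries of the new
column form a vector in the column space of $xI-X^{(j)}$. These entries are
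independent and each takes two values that are distinct modulo $\mathfrak{p}$.
A vector in a subspace of codimension $\nu $ is determined by a suitable set of
$j-\nu $ coordinates. Hence, given $X^{(j)}$, the nullity at $\mathfrak{p}$
increases with probability at most $2^{-\nu _{j}(\mathfrak{p})}$.

Let $g_{j}$ be the product of the distinct monic irreducible factors of the
characteristic polynomial $\chi _{j}$ of $X^{(j)}$. Call $\mathfrak{p}$
critical at step $j$ if $g_{j}\in \mathfrak{p}$ and the characteristic of
$\mathbb{Z}[x]/\mathfrak{p}$ is zero or divides the discriminant of $g_{j}$.
The roots of $g_{j}$ lie in $[-3d,3d]$, so this discriminant is a non-zero
integer of absolute value at most $(6d)^{d^{2}}$. There are therefore at most
$d(1+d^{2}\log _{2}6d)$ critical ideals at step $j$, and they depend on
$X^{(j)}$ only. With probability at least
\begin{equation*}
1-d^{2}(1+d^{2}\log _{2}6d)\,2^{-s}\geq \tfrac{1}{2}
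\end{equation*}
it never happens that $\nu _{j+1}(\mathfrak{p})>\nu _{j}(\mathfrak{p})\geq s$
for an ideal that is critical at step $j$. Suppose that this is the case.

In characteristic zero every ideal with $\nu _{j}(\mathfrak{p})>0$ is critical.
By induction all eigenvalues of all $X^{(j)}$ have multiplicity at most $s$.
Since real symmetric matrices are diagonalizable, $\chi _{j}$ divides
$g_{j}^{s}$. Modulo a prime that does not divide its discriminant, $g_{j}$ has
no repeated roots. Hence $\nu _{j}(\mathfrak{p})\leq s$ whenever $\mathfrak{p}$
is not critical at step $j$. An ideal with $\nu _{j}(\mathfrak{p})=s+1$ is thus
critical, and its nullity does not increase at that step.
\end{proof}

\begin{lemma}
\label{generators}Let $X$ be as in Lemma \ref{nullities}. There are vectors
$\mathbf{b}_{0},\ldots ,\mathbf{b}_{5s}\in \{0,1\}^{d}$ such that the vectors
$X^{k}\mathbf{b}_{i}$ with $k\geq 0$ generate the group $\mathbb{Z}^{d}$.
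\end{lemma}

\begin{proof}
Regard $N=\mathbb{Z}^{d}$ as a $\mathbb{Z}[x]$-module on which $x$ acts as $X$.
It is the cokernel of $xI-X$, so $N/\mathfrak{m}N$ has dimension
$\nu (X,\mathfrak{m})\leq s+1$ for every maximal ideal $\mathfrak{m}$.

Let $N_{0}$ be the submodule generated by $\mathbf{b}_{0}=\mathbf{e}_{1}$. The
characteristic polynomial of $X$ is irreducible, so
$\mathbf{b}_{0},X\mathbf{b}_{0},\ldots ,X^{d-1}\mathbf{b}_{0}$ are independent.
By Hadamard's inequality $|N/N_{0}|\leq (3d)^{d^{2}}$. Hence there are at most
$d^{2}\log _{2}3d$ maximal ideals $\mathfrak{m}$ for which
$\mathbb{Z}[x]/\mathfrak{m}$ is a composition factor of $N/N_{0}$.

Fix such an $\mathfrak{m}$ and choose $\mathbf{b}_{1},\ldots ,\mathbf{b}_{5s}$
independently and uniformly in $\{0,1\}^{d}$. A proper subspace of
$N/\mathfrak{m}N$ misses the image of some $\mathbf{e}_{j}$, so it contains the
image of $\mathbf{b}_{i}$ with probability at most $\frac{1}{2}$. The
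probability that the images do not span $N/\mathfrak{m}N$ is therefore at most
the probability of at most $s$ heads in $5s$ tosses of a fair coin. This is at
most $2^{s}(3/4)^{5s}\leq 2^{-s}$. So some choice spans $N/\mathfrak{m}N$ for
all these $\mathfrak{m}$. The quotient of $N$ by the submodule generated by
$\mathbf{b}_{0},\ldots ,\mathbf{b}_{5s}$ is then finite and has no simple
quotient, hence it is zero.
\end{proof}

\begin{proposition}
\label{many}There is an absolute constant $\gamma >0$ such that for all large
$d$ the set $\mathcal{X}_{d}$ contains at least
$\exp (\gamma d^{2}/\log ^{2}d)$ matrices with the following property: if
$\theta $ and $\theta ^{\prime }$ are eigenvalues of two different ones, then
$|\theta |\neq |\theta ^{\prime }|$.
\end{proposition}

\begin{proof}
Let $\mathcal{P}$ be the set of characteristic polynomials of the matrices in
$\mathcal{X}_{d}$ that are congruent to $X_{0}$ modulo $2$. For each $X$ as in
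Lemma \ref{nullities} fix vectors $\mathbf{b}_{i}$ as in Lemma
\ref{generators} and list the characteristic polynomials of
\begin{equation*}
X+2\mathbf{bb}^{T}\quad \text{for}\quad \mathbf{b}=\mathbf{0},\quad
\mathbf{b}=\mathbf{b}_{i},\quad \mathbf{b}=\mathbf{b}_{i}+\mathbf{b}_{j}\
(i<j).
\end{equation*}
The list has a fixed length, at most $(5s+1)^{2}$, and its members lie in
$\mathcal{P}$. Since
\begin{equation*}
\det (xI-X-2\mathbf{bb}^{T})=\det (xI-X)\left(
1-2\mathbf{b}^{T}(xI-X)^{-1}\mathbf{b}\right) ,
\end{equation*}
the list determines all numbers $\mathbf{b}_{i}^{T}X^{k}\mathbf{b}_{j}$, and so
all inner products of the vectors $X^{k}\mathbf{b}_{i}$.

Suppose $X$ and $X^{\prime }$ have the same list. Then there is an orthogonal
matrix $O$ with $OX^{k}\mathbf{b}_{i}=(X^{\prime })^{k}\mathbf{b}_{i}^{\prime
}$ for all $i$ and $k$. It satisfies $OX=X^{\prime }O$ and maps
$\mathbb{Z}^{d}$ onto $\mathbb{Z}^{d}$, so it is a signed permutation matrix.
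Hence each list belongs to at most $2^{d}d!$ matrices, and
\begin{equation*}
|\mathcal{P}|^{(5s+1)^{2}}\geq \frac{2^{d(d+1)/2-1}}{2^{d}d!}.
\end{equation*}
It follows that $|\mathcal{P}|\geq 2\exp (\gamma d^{2}/\log ^{2}d)$ for some
$\gamma >0$. The polynomials in $\mathcal{P}$ are irreducible, so no two have a
common root. Whenever $p(x)$ and $(-1)^{d}p(-x)$ are two different members of
$\mathcal{P}$ we discard one of them. Finally we choose one matrix for each
remaining polynomial.
\end{proof}

\section{Sparse factorizations}

\begin{definition}
A matrix is a $(w,\ell )$-product if it is a product of $\ell $ integer
matrices, each of which has at most $w$ rows, at most $w$ columns, and all
absolute row sums and column sums at most $2$.
\end{definition}

We can always increase $w$ and $\ell $. The property is preserved when we
permute or delete rows and columns. If $Y$ is a $(w,\ell )$-product then
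\begin{equation}
\begin{bmatrix}
Y \\
I
\end{bmatrix}
=(Y\oplus I)
\begin{bmatrix}
I \\
I
\end{bmatrix}
\quad \text{and}\quad
\begin{bmatrix}
Y & -I
\end{bmatrix}
=
\begin{bmatrix}
I & -I
\end{bmatrix}
(Y\oplus I)  \label{closure}
\end{equation}
are $(2w,\ell +1)$-products. A diagonal integer matrix of order $w$ whose
entries are less than $2^{j}$ in absolute value is a $(2w,2j+2)$-product. This
is Horner's rule: start with $\mathbf{x}\mapsto (\mathbf{x},\mathbf{0})$, for
each binary digit apply $(\mathbf{x},\mathbf{y})\mapsto
(\mathbf{x},2\mathbf{y})$ and $(\mathbf{x},\mathbf{y})\mapsto
(\mathbf{x},\mathbf{y}+J\mathbf{x})$ with a diagonal $(0,\pm 1)$-matrix $J$,
and finish with $(\mathbf{x},\mathbf{y})\mapsto \mathbf{y}$.

It is known that a $(d\times d)$-matrix can be multiplied by sufficiently many
vectors with $d^{1+o(1)}$ multiplications per vector \cite{LR}. We need a
version with small integer coefficients. The proof below is an instance of the
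method of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU}, in which many
independent matrix products are embedded in one group algebra.

\begin{lemma}
\label{fast}There are positive integers $m,c,w,\ell $, depending on $d$ only,
with $m$ even and
\begin{equation*}
w\leq md\,\psi ^{O(1)},\qquad \ell \leq \psi ^{O(1)},\qquad \log m\leq \psi
^{O(1)},
\end{equation*}
such that $c(I_{m}\otimes X)$ is a $(w,\ell )$-product for every
$X\in \mathcal{X}_{d}$.
\end{lemma}

\begin{proof}
Let $s=\lceil \sqrt{\log _{2}d}\rceil $, $q=2^{s+1}$ and $k=(q-1)^{s}$. Then
$d\leq k\leq 2^{3s}d$. Let $F$ be the additive group $\mathbb{F}_{2}^{s+1}$. We
pad $X$ with zeros to order $k$ and index its rows and columns by
$(F\backslash \{0\})^{s}$.

Let $\Omega =F^{2sq}$, with coordinates indexed by the triples
$(i,a,\varepsilon )$ where $1\leq i\leq s$, $1\leq a\leq q$ and
$\varepsilon \in \{0,1\}$. For $\alpha \in \{1,\ldots ,q\}^{s}$ put
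\begin{equation*}
K_{\varepsilon }(\alpha )=\{(i,\alpha _{i},\varepsilon )\ |\ 1\leq i\leq s\}.
\end{equation*}
Define $f:\Omega \rightarrow \mathbb{Z}$ as follows. If the support of $h$ is
$K_{0}(\alpha )\cup K_{1}(\alpha )$ for some $\alpha $, then $f(h)$ is the
entry of $X$ in row $h|_{K_{0}(\alpha )}$ and column $h|_{K_{1}(\alpha )}$.
Otherwise $f(h)=0$.

In the matrix $[f(h^{\prime }+h)]_{h^{\prime },h\in \Omega }$ we keep the
columns $h$ whose set of zero coordinates is of the form $K_{0}(\alpha )$, and
the rows $h^{\prime }$ whose set of zero coordinates is of the form
$K_{1}(\alpha ^{\prime })$. For such a pair $h^{\prime }+h$ is non-zero at
every coordinate in $K_{0}(\alpha )\cup K_{1}(\alpha ^{\prime })$. Hence
$f(h^{\prime }+h)=0$ unless $\alpha =\alpha ^{\prime }$ and $h,h^{\prime }$
agree at the other $2sq-2s$ coordinates. In that case $f(h^{\prime }+h)$ is the
entry of $X$ in row $h^{\prime }|_{K_{0}(\alpha )}$ and column
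$h|_{K_{1}(\alpha )}$. So the submatrix is a direct sum of
\begin{equation*}
m=q^{s}(q-1)^{2sq-2s}
\end{equation*}
copies of the padded matrix $X$. Put $c=|\Omega |=2^{b}$, where $b=2sq(s+1)$.
Since $(1-1/q)^{q}\geq \frac{1}{4}$ we have
$mk\geq (q-1)^{2sq}\geq 16^{-s}c$, hence $m\leq c\leq 2^{7s}md$.

The character table $W$ of $\Omega \cong \mathbb{F}_{2}^{b}$ is the $b$-th
Kronecker power of
\begin{equation*}
H_{2}=
\begin{bmatrix}
1 & 1 \\
1 & -1
\end{bmatrix}
,
\end{equation*}
so it is a $(c,b)$-product. By Fourier inversion
\begin{equation*}
c\,[f(h^{\prime }+h)]=W\,\mathrm{diag}(Wf)\,W,
\end{equation*}
and the entries of $Wf$ are at most $11c<2^{b+4}$ in absolute value. Hence we
can take $w=2c$ and $\ell =4b+10$. The estimates follow from
$2^{s}\leq \psi ^{O(1)}$.
\end{proof}

In an undirected graph every factor also acts backwards, by its transpose. To
keep this under control we make the factors orthogonal up to a scalar. The
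device is known in quantum computing as block encoding \cite{GSLW}.

\begin{definition}
A layer is a square $(0,\pm 1)$-matrix $L$ with $L^{T}L=2I$.
\end{definition}

A layer has exactly two non-zero entries in each row and column. Since
$H_{2}^{2}=2I$, the matrix $2I$ of any even order is a product of two layers.

\begin{lemma}
\label{dilation}Every $(w,\ell )$-product is the upper left corner of a product
of $2\ell $ layers. Their order is even, is at most $8w\ell $ and depends on
$w$ and $\ell $ only.
\end{lemma}

\begin{proof}
Let $u\in \{w,w+1\}$ be even and pad each factor with zeros to order $u$. The
edges of a bipartite multigraph of maximum degree two can be split into two
matchings. So each factor can be written as $P_{1}+P_{2}$, where $P_{1}$ and
$P_{2}$ are $(0,\pm 1)$-matrices with at most one non-zero entry in each row
and column. The matrices
\begin{equation*}
\widetilde{P}_{i}=
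\begin{bmatrix}
P_{i} & I-P_{i}P_{i}^{T} \\
I-P_{i}^{T}P_{i} & P_{i}^{T}
\end{bmatrix}
\end{equation*}
are signed permutation matrices, and
\begin{equation*}
\begin{bmatrix}
\widetilde{P}_{1} & \widetilde{P}_{2} \\
\widetilde{P}_{1} & -\widetilde{P}_{2}
\end{bmatrix}
\begin{bmatrix}
I & I \\
I & -I
\end{bmatrix}
\end{equation*}
is a product of two layers of order $4u$ with upper left corner $P_{1}+P_{2}$.

Now take one main block of $u$ coordinates and $\ell $ auxiliary blocks of $3u$
coordinates. Let the two layers of the $j$-th factor act on the main block and
the $j$-th auxiliary block, and extend them by copies of $H_{2}$ on the other
blocks. Apply the resulting product to a vector supported on the main block.
The $j$-th auxiliary block is zero before step $j$ and has no influence on the
main block afterwards. So the main block is multiplied by the given factors in
turn. The order of the layers is $u(1+3\ell )\leq 8w\ell $.
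\end{proof}

\section{Subcubic graphs}

We first associate a graph with each $X\in \mathcal{X}_{d}$. Most of its
eigenvalues have nothing to do with $X$. We therefore provide it with a set of
check vertices, on which only eigenvectors that do depend on $X$ can vanish.
The proof uses the classical decomposition of a pair of projections into blocks
of order two \cite{Halmos} and the double cover of a signed graph \cite{BL}.

\begin{proposition}
\label{gadget}There are positive integers $m,n_{0},\beta $ and a polynomial
$f$, depending on $d$ only, with
\begin{equation*}
n_{0}\leq md\,\psi ^{O(1)}\quad \text{and}\quad \log n_{0}\leq \psi ^{O(1)},
\end{equation*}
such that the following holds. For each $X\in \mathcal{X}_{d}$ there are a
subcubic graph $\Gamma _{X}$ with $n_{0}$ vertices and a set $Z_{X}$ of
vertices of degree at most two, meeting every component, such that

\begin{enumerate}
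\item $\dim E_{\lambda }(\Gamma _{X},Z_{X})\geq m$ for some $\lambda $;

\item if $E_{\lambda }(\Gamma _{X},Z_{X})\neq \{\mathbf{0}\}$ then
$|f(\lambda )|=\beta |\theta |$ for some eigenvalue $\theta $ of $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $m$ and $c$ from Lemma \ref{fast} and put $r=md$ and
$X^{\prime }=I_{m}\otimes X$. All orders and lengths below depend on $d$ only.

\textit{Step 1: two products of layers.} By Lemma \ref{fast}, (\ref{closure})
and Lemma \ref{dilation} there is a product $U_{1}$ of $\ell _{1}$ layers of
order $w_{1}$ whose first $r$ columns form a matrix
\begin{equation*}
V=
\begin{bmatrix}
cX^{\prime } \\
I_{r} \\
Y
\end{bmatrix}
.
\end{equation*}
The block $Y$ has $w_{1}-2r$ rows. As a submatrix of $U_{1}$ it is a
$(w_{1},\ell _{1})$-product. By (\ref{closure}) and Lemma \ref{dilation} there
is a product $U_{2}$ of $\ell _{2}$ layers of order $w_{2}$ with upper left
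corner $[\,Y\ \ {-I}\,]$. Put $w=r+w_{2}\geq w_{1}$ and
$\ell =\ell _{1}+\ell _{2}$. Then $w\leq md\,\psi ^{O(1)}$ and
$\ell \leq \psi ^{O(1)}$. The matrices
\begin{equation*}
O_{1}=(2^{-\ell _{1}/2}U_{1})\oplus I_{w-w_{1}}\quad \text{and}\quad
O_{2}=I_{r}\oplus (2^{-\ell _{2}/2}U_{2})
\end{equation*}
are orthogonal. The numbers $r,w_{1},w_{2},\ell _{1},\ell _{2}$ are even, so
there are layers $L_{1},\ldots ,L_{\ell }$ of order $w$ with
\begin{equation*}
L_{\ell }\cdots L_{1}=2^{\ell /2}O_{2}O_{1}.
\end{equation*}

\textit{Step 2: a signed graph.} Let $h=4\ell +3$. For $1\leq i\leq h$ put
$K_{i}=L_{i/4}$ if $4$ divides $i$ and $K_{i}=I_{w}$ otherwise. Let $Q$ be the
projection of $\mathbb{R}^{w}$ onto the first $r$ coordinates. Consider the
symmetric $(0,\pm 1)$-matrix
\begin{equation*}
\Sigma =
\begin{bmatrix}
-Q & K_{1}^{T} &  &  &  \\
K_{1} & 0 & K_{2}^{T} &  &  \\
& K_{2} & \ddots & \ddots &  \\
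&  & \ddots & 0 & K_{h}^{T} \\
&  &  & K_{h} & -Q
\end{bmatrix}
.
\end{equation*}
Its indices are divided into levels $0,1,\ldots ,h$ of size $w$. We mark the
last $w-w_{1}$ indices of level $0$ and the $w_{1}-2r$ indices
$r+1,\ldots ,w_{1}-r$ of level $h$. Our aim is to find the eigenvectors of
$\Sigma $ that vanish at the marked indices.

Write $K_{i}=\tau _{i}\widehat{K}_{i}$ with $\widehat{K}_{i}$ orthogonal and
$\tau _{i}\in \{1,\sqrt{2}\}$. Let $T$ be the adjacency matrix of the path on
$\{0,\ldots ,h\}$ with edge weights $\tau _{1},\ldots ,\tau _{h}$. We make an
orthogonal change of coordinates by writing the level $i$ part of a vector as
$\widehat{K}_{i}\cdots \widehat{K}_{1}O_{1}^{T}\mathbf{y}_{i}$. At level $0$
this is $O_{1}^{T}\mathbf{y}_{0}$ and at level $h$ it is
$O_{2}\mathbf{y}_{h}$. Since $O_{2}$ commutes with $Q$, the matrix $\Sigma $
becomes
\begin{equation}
T\otimes I_{w}-\mathbf{e}_{0}\mathbf{e}_{0}^{T}\otimes
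P-\mathbf{e}_{h}\mathbf{e}_{h}^{T}\otimes Q,  \label{gauge}
\end{equation}
where $P=O_{1}QO_{1}^{T}$ is the orthogonal projection onto the column space of
$V$. Here $\mathbb{R}^{w_{1}}$ is identified with the span of the first $w_{1}$
coordinates of $\mathbb{R}^{w}$. The sum of the ranges of $P$ and $Q$ is
\begin{equation*}
\mathcal{W}=\{(\mathbf{u},\mathbf{x},Y\mathbf{x},\mathbf{0})\ |\
\mathbf{u},\mathbf{x}\in \mathbb{R}^{r}\}.
\end{equation*}

The marks at level $0$ impose the condition $\mathbf{y}_{0}\in
\mathbb{R}^{w_{1}}$. The marks at level $h$ impose a linear condition on
$\mathbf{y}_{h}$, which for a vector
$(\mathbf{u},\mathbf{x},\mathbf{z},\mathbf{0})\in \mathbb{R}^{w_{1}}$ reads
$Y\mathbf{x}-\mathbf{z}=\mathbf{0}$. Hence a vector of $\mathbb{R}^{w}$
satisfies both conditions if and only if it lies in $\mathcal{W}$. In
particular all vectors of $\mathbb{R}^{h+1}\otimes \mathcal{W}$ vanish at the
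marked indices.

The spaces $\mathbb{R}^{h+1}\otimes \mathcal{W}$ and $\mathbb{R}^{h+1}\otimes
\mathcal{W}^{\perp }$ are invariant under (\ref{gauge}), which acts as
$T\otimes I$ on the second one. Suppose an eigenvector vanishes at the marked
indices. Then so does its component in the second space. If this component is
non-zero it has the form $\boldsymbol{\phi }\otimes \mathbf{v}$, with
$\boldsymbol{\phi }$ an eigenvector of $T$ and $\mathbf{0}\neq \mathbf{v}\in
\mathcal{W}^{\perp }$. But $\phi _{0}\phi _{h}\neq 0$, so $\mathbf{v}$
satisfies both conditions and lies in $\mathcal{W}$, a contradiction. The
eigenvectors that vanish at the marked indices are therefore exactly those in
$\mathbb{R}^{h+1}\otimes \mathcal{W}$.

\textit{Step 3: their eigenvalues.} Let
$\mathbf{v}_{1},\ldots ,\mathbf{v}_{r}$ be an orthonormal eigenbasis of
$X^{\prime }$, with eigenvalues $\theta _{1},\ldots ,\theta _{r}$. The vectors
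$\mathbf{p}_{i}=2^{-\ell _{1}/2}V\mathbf{v}_{i}$ and
$\mathbf{q}_{i}=(\mathbf{v}_{i},\mathbf{0},\mathbf{0},\mathbf{0})$ form
orthonormal bases of the ranges of $P$ and $Q$, respectively. They satisfy
\begin{equation*}
\mathbf{p}_{i}^{T}\mathbf{q}_{j}=2^{-\ell _{1}/2}c\,\theta _{i}\delta _{ij},
\end{equation*}
and $\mathbf{p}_{i},\mathbf{q}_{i}$ are independent because of the block
$I_{r}$ in $V$. So $\mathcal{W}$ is the orthogonal sum of the planes
$\mathcal{W}_{i}=$ Span$\{\mathbf{p}_{i},\mathbf{q}_{i}\}$. Each space
$\mathbb{R}^{h+1}\otimes \mathcal{W}_{i}$ is invariant, and on it (\ref{gauge})
is $T\otimes I_{2}$ minus the projections onto the unit vectors
$\mathbf{e}_{0}\otimes \mathbf{p}_{i}$ and $\mathbf{e}_{h}\otimes
\mathbf{q}_{i}$.

Let $\chi (x)=\det (xI-T)$ and $[g_{jk}]=(xI-T)^{-1}$. The characteristic
polynomial of this restriction is
\begin{equation*}
\chi ^{2}\left( (1+g_{00})(1+g_{hh})-(\mathbf{p}_{i}^{T}\mathbf{q}_{i})^{2}
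g_{0h}^{2}\right) .
\end{equation*}
The weighted path is symmetric under reversal, so $g_{00}=g_{hh}$, and by
Cramer's rule $\chi g_{0h}=\tau _{1}\cdots \tau _{h}=2^{\ell /2}$. With the
polynomial $f=\chi (1+g_{00})$ and the integer $\beta =2^{\ell _{2}/2}c$ the
characteristic polynomial becomes
\begin{equation*}
f(x)^{2}-\beta ^{2}\theta _{i}^{2}.
\end{equation*}
The numbers $\theta _{i}$ are the eigenvalues of $X$, each repeated $m$ times.
Hence statements 1 and 2 hold for the spaces of eigenvectors of $\Sigma $ that
vanish at the marked indices.

\textit{Step 4: removing the signs.} For each index $v$ of $\Sigma $ take two
vertices $v^{+}$ and $v^{-}$. For an off-diagonal entry $\Sigma _{uv}=1$ take
the edges $u^{+}v^{+}$ and $u^{-}v^{-}$. For $\Sigma _{uv}=-1$ take
$u^{+}v^{-}$ and $u^{-}v^{+}$, which is a single edge if $u=v$. The adjacency
matrix of this double cover acts as $\Sigma $ on the odd vectors, those with
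$x_{v^{-}}=-x_{v^{+}}$. It acts as $|\Sigma |$, the matrix of absolute values,
on the even vectors.

Call an index inner if its level is $1$ or $2$ modulo $4$. For each inner index
$v$ add a check vertex adjacent to $v^{+}$ and $v^{-}$. For each marked index
$v$ add a check vertex adjacent to $v^{+}$. This defines $\Gamma _{X}$, and
$Z_{X}$ is the set of check vertices. In the double cover the vertices at inner
levels and at the levels $0$ and $h$ have degree at most two, and the others
have degree three. Hence $\Gamma _{X}$ is subcubic. Every vertex is at distance
at most two from $Z_{X}$. The number of vertices is $n_{0}\leq 4w(h+1)$, which
gives the stated estimates.

The non-zero vectors in $E_{\lambda }(\Gamma _{X},Z_{X})$ correspond to the
eigenvectors of the double cover whose sum over the neighbours of each check
vertex is zero. The even part of such a vector satisfies
$|\Sigma |\mathbf{x}=\lambda \mathbf{x}$ and vanishes at all inner levels. The
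equations at the levels $4j+1$ and $4j+2$ then show that it vanishes at the
levels $4j$ and $4j+3$ too. So the vector is odd, and the remaining checks say
that it vanishes at the marked indices. Conversely, every eigenvector of
$\Sigma $ that vanishes at the marked indices gives an odd vector that passes
all checks. Now Step 3 completes the proof.
\end{proof}

Next we disperse the eigenvalues whose eigenvectors do not vanish on a given
set $Z$. The graph in the following lemma is a generalized hierarchical product
in the sense of \cite{BDFM}.

\begin{lemma}
\label{disperse}Let $Z$ be a set of vertices of a graph $H$. Let $G$ be
obtained from $g$ disjoint copies of $H$ by joining each $z\in Z$ in copy $i$
to the same vertex in copy $i+1$, for $1\leq i<g$. Then every eigenvalue
$\lambda $ of $G$ has multiplicity at most
\begin{equation*}
g\dim E_{\lambda }(H,Z)+|Z|.
\end{equation*}
\end{lemma}

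\begin{proof}
Let $\Pi $ be the projection onto the coordinates in $Z$. The matrix
$A(G)=I_{g}\otimes A(H)+A(P_{g})\otimes \Pi $ is similar to the direct sum of
the matrices $A(H)+t\Pi $, where $t$ runs through the $g$ distinct eigenvalues
of $P_{g}$. The space $E=E_{\lambda }(H,Z)$ and its orthogonal complement are
invariant under $A(H)$ and $\Pi $. The space $E$ contributes $g\dim E$ to the
multiplicity.

Let $p(t)$ be the determinant of $A(H)-\lambda I+t\Pi $ on $E^{\perp }$. This
polynomial has degree at most $|Z|$, and we claim that $p(\sqrt{-1})\neq 0$.
Indeed, suppose $(A(H)-\lambda I+\sqrt{-1}\,\Pi )\mathbf{x}=\mathbf{0}$.
Multiplying by $\mathbf{x}^{\ast }$ and taking imaginary parts gives
$\Pi \mathbf{x}=\mathbf{0}$, so the real and imaginary parts of $\mathbf{x}$
lie in $E$. The nullity on $E^{\perp }$ at a point $t$ is at most the
multiplicity of $t$ as a root of $p$. Hence these nullities add up to at most
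$|Z|$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{lower}There is an absolute constant $C$ such that for every sufficiently
large $\rho $ there is a connected subcubic graph $G$ with $n=\rho ^{2+o(1)}$
vertices satisfying
\begin{equation*}
M(G)\leq \frac{n}{\rho }\quad \text{and}\quad D(G)\geq
\frac{n}{\sqrt{\log \rho }}\exp \left( -C\sqrt{\log \log \rho }\right) .
\end{equation*}
\end{theorem}

\begin{proof}
Let $g=\lceil 2\rho \rceil $ and $d=\lceil C_{0}\sqrt{\log \rho }\,\log \log
\rho \rceil $. If the constant $C_{0}$ is large enough, Proposition \ref{many}
provides $g$ matrices $X\in \mathcal{X}_{d}$ such that no two of them have
eigenvalues of equal absolute value.

Take the disjoint union of the $g$ graphs $\Gamma _{X}$ and let
$z_{1},\ldots ,z_{J}$ be all their check vertices. For each $j$ add three
vertices $a_{j},b_{j},c_{j}$ and the path $z_{j}a_{j}b_{j}c_{j}$. For $j<J$ add
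the edge $b_{j}a_{j+1}$. The resulting graph $H$ is connected and subcubic, it
has between $gn_{0}$ and $4gn_{0}$ vertices, and the vertices in
$Z=\{c_{1},\ldots ,c_{J}\}$ have degree one.

Let $\mathbf{x}\in E_{\lambda }(H,Z)$. The eigenvalue equations at the vertices
$c_{j}$ show that $\mathbf{x}$ vanishes at all $b_{j}$. The equations at
$b_{J},b_{J-1},\ldots ,b_{1}$ show in turn that it vanishes at all $a_{j}$, and
the equations at the $a_{j}$ show that it vanishes at all $z_{j}$. Therefore
\begin{equation*}
E_{\lambda }(H,Z)=\bigoplus_{X}E_{\lambda }(\Gamma _{X},Z_{X}).
\end{equation*}
By statement 2 of Proposition \ref{gadget} and the choice of the matrices, at
most one summand is non-zero. Hence $\dim E_{\lambda }(H,Z)\leq n_{0}$ for all
$\lambda $.

Let $G$ be the graph that Lemma \ref{disperse} forms from $g$ copies of $H$. It
is connected and subcubic, and $g^{2}n_{0}\leq n\leq 4g^{2}n_{0}$. Since
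$|Z|\leq gn_{0}$ the lemma gives
\begin{equation*}
M(G)\leq 2gn_{0}\leq \frac{2n}{g}\leq \frac{n}{\rho }.
\end{equation*}

On the other hand $G$ contains $g^{2}$ disjoint graphs of the form
$\Gamma _{X}$, each attached to the rest of $G$ at its check vertices only. The
non-zero vectors of $E_{\lambda }(\Gamma _{X},Z_{X})$, extended by zeros, are
eigenvectors of $G$. By statement 1 of Proposition \ref{gadget} every driver
set contains at least $m$ vertices of each of these $g^{2}$ graphs. Hence
\begin{equation*}
\frac{D(G)}{n}\geq \frac{m}{4n_{0}}\geq \frac{1}{d\,\psi ^{O(1)}}.
\end{equation*}
For our choice of $d$ we have $\psi ^{O(1)}\leq \exp (O(\sqrt{\log \log \rho
}))$, and this factor absorbs $C_{0}\log \log \rho $. This proves the bound for
$D(G)$. Finally $\log n_{0}\leq \psi ^{O(1)}=o(\log \rho )$, so
$n=\rho ^{2+o(1)}$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{law}).

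Finally we count the eigenvalues that can occupy a given fraction of the
spectrum. Every totally real algebraic integer is an eigenvalue of some tree
\cite{Salez}, but only finitely many remain if the degrees are bounded and the
fraction is fixed. Let $\Lambda _{\Delta }(\eta )$ be the set of all $\lambda $
for which there is a graph of maximum degree at most $\Delta $, with any number
$n$ of vertices, in which $\lambda $ has multiplicity at least $\eta n$.

\begin{theorem}
For fixed $\Delta \geq 3$ and $\eta \rightarrow 0$ we have
$|\Lambda _{\Delta }(\eta )|=\exp (\eta ^{-2+o(1)})$.
\end{theorem}

\begin{proof}
By (\ref{weights}) the minimal polynomial of a number in
$\Lambda _{\Delta }(\eta )$ has weight at most $k=2/\eta $. By (\ref{count}) it
follows that $|\Lambda _{\Delta }(\eta )|\leq k\exp (6k^{2}\log (\Delta +3))$.

Conversely, we can choose $d=\eta ^{-1+o(1)}$ such that $m\geq \eta n_{0}$ in
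Proposition \ref{gadget}. For each matrix $X$ from Proposition \ref{many},
statement 1 gives an element of $\Lambda _{3}(\eta )$. By statement 2 these
elements are distinct. Hence
$|\Lambda _{\Delta }(\eta )|\geq \exp (\gamma d^{2}/\log ^{2}d)$.
\end{proof}

\end{document}
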